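# Noiseless Per-Layer LMO Selection: A Deterministic Lower Bound and a Randomized Method That Avoids It

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonMix updates each of $H$ weight matrices with either the spectral-norm or the max-norm linear minimization oracle (LMO), and chooses between them by profiling. We ask how well any method can compete with the best of the $2^H$ assignments. We consider nonconvex objectives with coupled layers, accessed through exact values and gradients. If the objective is $L$-smooth for a known assignment and the initial gap is at most $\Delta$, then $O(T_*)$ queries give an $\varepsilon$-stationary point, where $T_*=L\Delta/\varepsilon^2$. If the assignment is unknown, $T_*\ge H$, and the layers are polynomially large, we prove that every deterministic method needs $\Omega(HT_*/\log^3(HT_*))$ queries. This holds even when the method may measure stationarity in any assignment it likes. For that criterion, an exponential-time deterministic method matches the bound up to logarithms. We then construct a randomized method that uses $O(T_*\log(H\log n))+\mathrm{poly}(H,\log n)$ expected queries on $n\times n$ layers. With probability $9/10$, its output is stationary in the unknown assignment itself. The additive polynomial has high degree, so these results concern query complexity and do not give a practical optimizer.

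## 1 Introduction

Muon (K. Jordan et al., 2024) and Signum (Bernstein et al., 2018) are steepest-descent methods for the spectral norm and the max norm. Different layers of a network may suit different norms. MuonMix (Anonymous, 2026) uses this freedom to extend MuonBP (Khaled et al., 2025). It proves a convergence bound for each fixed assignment of LMOs to layers, and it selects an assignment from gradient differences recorded during a warm-up.

Its authors present the selection rule as a heuristic and note that coupling between layers can distort the estimates. Their smoothness assumption excludes such coupling: it makes the gradient of each layer a function of that layer alone. This leaves open whether a better rule could match the best assignment when layers interact. Trying all assignments is exponentially expensive, and an option that is harmless alone may be unstable together with others.

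**Our approach.** We treat selection and training as one query problem. The objective is smooth in the norm of some unknown assignment. A method may probe anywhere, change its choice at any time, and communicate for free. Values and gradients are exact, as in the noiseless analysis behind the MuonMix rule. Our contributions are as follows.

- On polynomially large layers, every deterministic method loses a factor of $H$, up to logarithms, relative to a method that knows the assignment (Theorem 1). No change to the score or to the profiling schedule removes this loss.
- The factor $H$ is tight up to logarithms when the output may be stationary in any assignment, which is the criterion used in the lower bound (Theorem 2).
- A randomized method loses only a logarithmic factor, plus an additive term polynomial in $H$ and in the *logarithm* of the layer size (Theorem 3). It never selects an assignment. It draws correlated Gaussian learning rates for all candidate updates and learns their covariance.

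## 2 Related Work and Preliminaries

### 2.1 Related Work

**Per-layer geometry.** Large et al. (2024) and Pethick et al. (2025) measure smoothness by a maximum of layer norms, and we use the same model. Naganuma et al. (2026) assign sign or spectral updates using measured descent bounds. Massena et al. (2026) select Schatten norms using a random-feature model. We know of no earlier query bounds for competing with an unknown assignment on coupled nonconvex objectives.

**Learning step sizes.** The closest upper bounds concern diagonal preconditioners. Kunstner et al. (2023) match the best one within a factor $\sqrt{2d}$ on strongly convex functions in dimension $d$. Gao et al. (2025) compete with it through online learning on convex functions. Both use the convexity of the next function value in the step sizes, which fails here. Zhuang et al. (2019) learn step sizes for nonconvex problems using a surrogate built from a smoothness bound.

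Our randomized method borrows covariance adaptation (Hansen & Ostermeier, 2001), Gaussian smoothing (Nesterov & Spokoiny, 2017), semidefinite relaxation (Goemans & Williamson, 1995), and online gradient ascent (Zinkevich, 2003). Our deterministic method combines halving (Littlestone, 1988) with region growing (Garg et al., 1996).

**Lower bounds.** For a known Euclidean norm in high dimension, deterministic and randomized methods both need $\Theta(T_*)$ queries (Carmon et al., 2020). Randomization is known to help for nonsmooth objectives (M. Jordan et al., 2023) and for gradient-only methods in one dimension (Chewi et al., 2023). Our lower bound uses a resisting oracle in the style of Guzmán & Nemirovski (2015). It also uses an insertion lemma of Ilmanen type (Kryštof, 2018); Azagra & Mudarra (2021) use related envelopes to extend values and gradients.

### 2.2 Preliminaries

**Problem setup.** Let $f$ be continuously differentiable on a finite-dimensional space, with $f(0)-\inf f\le\Delta$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. A method starts by querying $0$ and outputs one of its query points. It knows $L$, $\Delta$ and $\varepsilon$.

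**Notation.** There are $N$ *options*. Option $i$ is a symmetric compact convex set $K_i$ of updates, with support function $h_i(P)=\max_{D\in K_i}\langle P,D\rangle$. Its LMO returns $D\in K_i$ with $\langle P,D\rangle=-h_i(P)$. For $A\subseteq[N]$, put
$$K_A=\sum_{i\in A}K_i,\qquad h_A=\sum_{i\in A}h_i .$$

**The two-LMO setting.** Here $x=(x^1,\dots,x^H)$ consists of $H\ge2$ matrices of size $n\times n$, and $N=2H$. Layer $\ell$ has two options, both zero on the other layers:
$$K_{\ell,\mathrm{mu}}=\{\|D^\ell\|_{\mathrm{sp}}\le1\},\qquad K_{\ell,\mathrm{sg}}=\{\|D^\ell\|_\infty\le n^{-1/2}\}.$$
This scaling gives orthogonal updates and sign updates the same Frobenius norm. An *assignment* $A$ contains one option from each layer. Then $h_A(\nabla f)$ is the sum of nuclear and $\ell_1$ norms that MuonMix bounds, weighted by the radii. We also use the weaker criterion
$$h_{\min}=\min_{\text{assignments }A}h_A=\sum_{\ell=1}^H\min\{h_{\ell,\mathrm{mu}},h_{\ell,\mathrm{sg}}\}.$$

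## 3 Main Results

### 3.1 Lower Bound

Call $A\subseteq[N]$ *$L$-admissible* if
$$h_A\big(\nabla f(x+tD)-\nabla f(x)\big)\le Lt\qquad\text{for all }x,\ D\in K_A,\ t\ge0. \tag{1}$$
Integrating gives, for all real $t$ and all $D\in K_A$,
$$|f(x+tD)-f(x)-t\langle\nabla f(x),D\rangle|\le Lt^2/2. \tag{2}$$

**Assumption 1 (Unknown Smooth Assignment).** *Some assignment is $L$-admissible.*

The layerwise assumption of MuonMix implies (1) with $L=\sum_\ell\rho_\ell^2L_\ell$, where $\rho_\ell$ is the radius of the chosen option. Unlike that assumption, (1) allows coupled layers.

Suppose $A$ is known, and run MuonMix with exact LMOs, period one, no momentum and step size $\varepsilon/L$. By (2), each step decreases $f$ by at least $\varepsilon^2/(2L)$ while $h_A(\nabla f)\ge\varepsilon$. Hence $2T_*$ steps suffice.

**Theorem 1 (Deterministic lower bound).** *Consider the two-LMO setting with an integer $Q\ge H$ and $n\ge4H^2Q^2$. Let $k=\lceil2\log_2(2HQ)\rceil$. For every $L,\Delta>0$ and every deterministic method, some $f$ satisfies Assumption 1 and $f(0)-\inf f\le\Delta$, while the first $Q$ queries satisfy*
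$$\min_{q\le Q}h_{\min}(\nabla f(x_q))\ \ge\ \sqrt{\frac{H}{192k^3}\cdot\frac{L\Delta}{Q}} .$$

Let $T_*\ge H$ exceed an absolute constant, and let $n\ge4H^4T_*^2$. Taking $Q=\lfloor cHT_*/\log^3(HT_*)\rfloor$ for a small constant $c$ shows that reaching $h_{\min}<\varepsilon$ needs $\Omega(HT_*/\log^3(HT_*))$ queries.

The adversary answers with a function whose layers are strongly coupled. Two queries that differ substantially in many options also differ substantially outside a random assignment, so they impose only a weak constraint on it. The remaining pairs differ in about $k$ options and reveal only a $k/H$ share of the coupling. We show that all the answers extend to a function that is much smoother in one assignment.

### 3.2 Algorithm Description

The randomized method accepts any $N\ge2$ options. It needs one crude bound, which enters only through its logarithm.

**Assumption 2 (Crude Smoothness).** *The set $[N]$ is $RL$-admissible for a known $R\ge2$.*

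In the two-LMO setting, $K_{[N]}\subseteq(1+\sqrt n)K_A$ for every assignment. So Assumption 1 implies Assumption 2 with $R=4n$.

Replacing $f(x)$ by $(L/\varepsilon^2)f(\varepsilon x/L)$ gives $L=\varepsilon=1$ and $\Delta=T_*$. For a large absolute constant $C$, set
$$\Lambda=\ln(NR),\quad m=CN\Lambda,\quad \zeta=m^{-4},\quad G=m^{32},\quad \lambda=12\sqrt{\ln m},$$
$$\eta=\frac1{C\lambda},\quad r_0=\frac{\eta}{NR},\quad T=\lceil C^2\lambda^2T_*+m^{76}\rceil,\quad \theta=\frac{1}{m^{35}\sqrt T}.$$
Let $\mathcal Z=\{Z\succeq I/N:\operatorname{tr}Z\le N+1\}$.

**Algorithm 1: Gaussian mixing of LMOs**

Start with $x_0=0$, $Z_0=I/N$, and all options alive. For $t=0,\dots,T-1$, write $Z=Z_t$ and do the following.

1. **Directions.** For each alive option $i$, let $\gamma_i=\min\{1,h_i(\nabla f(x_t))\}$. Shrink its LMO output to $D_i\in K_i$ with $\langle\nabla f(x_t),D_i\rangle=-\gamma_i$. For dead options, set $D_i=0$ and $\gamma_i=0$. If $\gamma=0$, skip the iteration. Define
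$$\varphi(y)=f\Big(x_t+\sum_iy_iD_i\Big)-f(x_t),\qquad y\in\mathbb R^N.$$
2. **Sampling.** Draw $g\sim\mathcal N(0,I)$ and set $z=Z^{1/2}g$. Independently draw $r\in[r_0,\eta]$ with density $1/(\Lambda r)$. Query $\varphi$ at $\eta z$ and at $y=rz$.
3. **Audit.** Independently, with probability $1/N$, run the audit below at $(y,r)$. Kill every option that fails a test.
4. **Step.** Let $x_{t+1}$ have the lowest value among $x_t$ and the points queried in this iteration.
5. **Covariance update.** Put $\sigma=\sqrt{\gamma^\top Z\gamma}$, $\nu=Z^{1/2}\gamma/\sigma$ and $\xi=\langle\nu,g\rangle$. Let $\tilde\varphi(y)$ be $\varphi(y)$ clipped to $[-G\|y\|_1,G\|y\|_1]$. Set
$$\widehat B=\frac{\Lambda\tilde\varphi(y)}{r}\,Z^{-1/2}\Big[\Big(\frac{\lambda r}{\eta}+\xi\Big)(gg^\top-I)-\nu g^\top-g\nu^\top\Big]Z^{-1/2}.$$
Let $W_t=\gamma\gamma^\top/(2\sigma)-\widehat B$, and let $Z_{t+1}$ be the Frobenius projection of $Z+\theta W_t$ onto $\mathcal Z$.

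Return a uniformly random point among $x_0,\dots,x_{T-1}$.

**The audit.** The test $(w,j,s)$ of option $j$ checks whether
$$|\varphi(w+se_j)-\varphi(w)-s\,\partial_j\varphi(w)|\le s^2/2 .$$
Let $y^{(j)}=(y_1,\dots,y_j,0,\dots,0)$. For each $j$, the audit runs the tests
$$(y^{(j-1)},j,y_j),\qquad \big(y^{(j-1)},j,-\partial_j\varphi(y^{(j-1)})\big),\qquad (y,j,\pm\zeta r).$$

**Query cost.** An audit uses at most $4N$ queries. Each iteration therefore uses at most six queries in expectation.

### 3.3 Convergence Analysis

**Theorem 2 (Deterministic upper bound).** *In the two-LMO setting under Assumption 1, a deterministic method finds $x$ with $h_{\min}(\nabla f(x))<\varepsilon$ in $O(H\log H\,(T_*+H))$ queries. Its internal computation is exponential in $H$.*

**Theorem 3 (Randomized upper bound).** *Under Assumption 2, Algorithm 1 uses*
$$O\big(T_*\log(N\log(NR))\big)+O\big((N\log(NR))^{76}\big)$$
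*queries in expectation. For each $L$-admissible $A\subseteq[N]$, its output satisfies $h_A(\nabla f(x))<\varepsilon$ with probability at least $9/10$.*

Table 1: Query bounds in the two-LMO setting, for large $T_*\ge H$. The lower bound assumes $n\ge4H^4T_*^2$.

| Method | Criterion | Queries |
|---|---|---|
| Assignment known | $h_A$ | $O(T_*)$ |
| Any deterministic method | $h_{\min}$, hence also $h_A$ | $\Omega(HT_*/\log^3(HT_*))$ |
| Theorem 2 | $h_{\min}$ | $O(HT_*\log H)$ |
| Algorithm 1 | $h_A$ | $O(T_*\log(H\log n))+\mathrm{poly}(H,\log n)$ |

**Discussions.** First, the bounds separate at polynomial scales. Take $T_*=H^{80}$ and $n=4H^4T_*^2$. The deterministic price of an unknown assignment is then $H$ up to powers of $\log H$, while the randomized price is $O(\log H)$.

Second, Theorem 3 covers larger menus, including the block spectral norms used on shards. It also covers per-layer learning rates. To search radii in $[2^{-J},1]$, include each power of two as an option. Rounding radii down preserves admissibility and changes $h_A$ by at most a factor of two. The additive cost is polynomial in $J$.

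Third, Theorem 1 covers the MuonMix profiling rule, followed by training with any period and momentum, when gradients are exact. It does not cover randomness from mini-batches or initialization. It is consistent with the MuonMix convergence theorem, which fixes the assignment in advance.

## 4 Conclusion

For coupled nonconvex objectives with exact oracles and large layers, deterministic profiling cannot match the best LMO assignment. It loses a factor of $H$ up to logarithms. Correlated random learning rates reduce the loss to a logarithm after a polynomial additive cost. We have not determined the deterministic price under the stronger criterion $h_A$, whether the randomized logarithm is necessary, or what happens with noisy oracles.

# Appendix

## A Proof of Theorem 1

Let $k'=k/(k-1)$. We use two standard facts (Ball et al., 1994). The function $\frac12\|\cdot\|_{k'}^2$ is $\frac1{k-1}$-strongly convex in $\|\cdot\|_{k'}$. The function $\frac12\|\cdot\|_k^2$ is $(k-1)$-smooth in $\|\cdot\|_k$. Our choice of $k$ gives $(2HQ)^{1/k}\le\sqrt2$.

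### A.1 An Insertion Lemma

Fix a norm $|\cdot|$ on a finite-dimensional space. Call a real function $s$ *$M$-semiconcave* if, for all $v,v'$ and $\alpha\in[0,1]$,
$$\alpha s(v)+(1-\alpha)s(v')-s(\alpha v+(1-\alpha)v')\le M\alpha(1-\alpha)|v-v'|^2 .$$
Call it *$M$-semiconvex* if $-s$ is $M$-semiconcave. The following lemma is essentially known (Kryštof, 2018). We prove it to track the constant.

**Lemma A.1.** *Let $\underline s\le\overline s$, where $\underline s$ is $M$-semiconvex and $\overline s$ is $M$-semiconcave. Some function $s$ between them has both properties.*

*Proof.* Let $s$ be the pointwise supremum of all $M$-semiconvex functions below $\overline s$. It is $M$-semiconvex and satisfies $\underline s\le s\le\overline s$. Fix $u$ and $\alpha$, and define
$$\tilde s(v)=\alpha s(v+(1-\alpha)u)+(1-\alpha)s(v-\alpha u)-M\alpha(1-\alpha)|u|^2 .$$
Up to a constant, this is an average of translates of $s$, so it is $M$-semiconvex. Since $s\le\overline s$ and $\overline s$ is $M$-semiconcave, we have $\tilde s\le\overline s$. Hence $\tilde s\le s$, which says that $s$ is $M$-semiconcave. ∎

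### A.2 Separating the Two Geometries

For each option $i$, define a linear map $U_i$ into $\mathbb R^Q$ as follows. Let $U_{\ell,\mathrm{mu}}x$ list the first $Q$ diagonal entries of $x^\ell$. After these entries, place $Q$ disjoint diagonal blocks of side $b=\lceil H\sqrt n\rceil$. They fit because $Q(1+b)\le2QH\sqrt n\le n$. Let $U_{\ell,\mathrm{sg}}x$ list the averages of the entries of these blocks, multiplied by $\sqrt n$.

Write $\bar i$ for the other option in the layer of $i$. A block average is at most $\|x^\ell\|_{\mathrm{sp}}/b$ in absolute value, and $n^{-1/2}\le1/H$. Thus
$$D\in K_i\quad\Longrightarrow\quad\|U_iD\|_\infty\le1,\qquad\|U_{\bar i}D\|_\infty\le1/H. \tag{A.1}$$
Every $u\in[-1,1]^Q$ equals $U_iD$ for some $D\in K_i$ with $U_{\bar i}D=0$. For the spectral option, take a diagonal matrix. For the sign option, take constant blocks. Consequently,
$$h_i\Big(\sum_jU_j^*w\Big)\ge\|w\|_1\qquad\text{for all }i\text{ and }w\in\mathbb R^Q. \tag{A.2}$$
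Let $U=(U_i)_i$, with values in $\mathcal V=(\mathbb R^Q)^{2H}$.

### A.3 The Resisting Oracle

For $q\le Q$ and $z\in\mathbb R^q$, define
$$\Psi_q(z)=\max\Big\{\langle w,z\rangle-\tfrac12\|w\|_{k'}^2:\ w\ge0,\ \textstyle\sum_jw_j=1\Big\}.$$
This function is convex, and its gradient is the unique maximizer. Strong convexity gives
$$\|\nabla\Psi_q(z)-\nabla\Psi_q(z')\|_1\le Q^{2/k}(k-1)\|z-z'\|_\infty\le2k\|z-z'\|_\infty. \tag{A.3}$$

On the simplex, the partial derivatives of $\frac12\|w\|_{k'}^2$ lie in $[0,1]$. The multiplier of the constraint $\sum_jw_j=1$ is therefore at least $\max_jz_j-1$. By the optimality conditions, appending coordinates that are at most $\max_jz_j-1$ leaves the value unchanged and pads the maximizer with zeros.

At query $x_q$, let $v_q=Ux_q$ and $y_q=\sum_iU_ix_q$. Among the indices not yet used, choose $j_q$ to maximize $|y_q[j]|$. Choose $\varsigma_q\in\{\pm1\}$ with $\varsigma_qy_q[j_q]\ge0$. After $Q$ queries, these choices define
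$$F(y)=\Psi_Q\big((\varsigma_q\,y[j_q]-q)_{q\le Q}\big),\qquad\Phi(v)=\frac1HF\Big(\sum_iv^{i}\Big),$$
where $v^i\in\mathbb R^Q$ is component $i$ of $v\in\mathcal V$.

At $y_q$, every later argument of $\Psi_Q$ is at most the $q$-th argument minus one. The value and gradient of $\Phi\circ U$ at $x_q$ thus depend only on the first $q$ choices. The oracle returns them.

We have $\|\nabla F\|_1=1$, $F(0)\le-1$ and $F(y_q)\ge-q-\frac12$. With (A.2), this gives
$$h_{\min}\big(\nabla(\Phi\circ U)(x_q)\big)\ge1,\qquad\Phi(0)-\Phi(v_q)\le Q/H. \tag{A.4}$$

### A.4 Choosing the Assignment

For an assignment $A$, define
$$\|v\|_A=\max\Big\{\max_{i\in A}\|v^i\|_\infty,\ H\max_{i\notin A}\|v^i\|_\infty\Big\}.$$
Then $\sum_i\|v^i\|_\infty\le2H\|v\|_A$ for all $v$. We claim that some $A$ satisfies the stronger bound
$$\sum_i\|v_q^i-v_r^i\|_\infty\le2k\|v_q-v_r\|_A\qquad\text{for all }q,r\le Q. \tag{A.5}$$

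This is immediate if $k\ge H$. Otherwise choose $A$ uniformly at random. For each pair $q<r$, mark the $k$ largest components of $v_q-v_r$. All marked options belong to $A$ with probability at most $2^{-k}$. Since $\binom Q22^{-k}<1$, some $A$ misses a marked option for every pair.

For this $A$, each unmarked component has norm at most $\|v_q-v_r\|_A/H$. The sum in (A.5) is then at most $(k+2)\|v_q-v_r\|_A$, which proves the claim.

### A.5 Extending the Answers

Fix $A$ satisfying (A.5). Let $|\cdot|$ be the $\ell_k$ norm on $\mathcal V$ after multiplying the components outside $A$ by $H$. Then $\|v\|_A\le|v|\le\sqrt2\|v\|_A$.

Put $P_q(v)=\Phi(v_q)+\langle\nabla\Phi(v_q),v-v_q\rangle$. Convexity gives $P_q(v_r)\le\Phi(v_r)$. By (A.3) and (A.5),
$$\begin{aligned}P_q(v)-P_r(v)&\le\langle\nabla\Phi(v_q)-\nabla\Phi(v_r),v-v_r\rangle\\&\le\frac1H\cdot2k\cdot2k|v_q-v_r|\cdot2H|v-v_r|\\&\le12k^2\big(|v-v_q|^2+|v-v_r|^2\big).\end{aligned} \tag{A.6}$$
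The last step uses the triangle inequality and $(a+b)b\le\frac32(a^2+b^2)$.

Let $\mu=\min_q\Phi(v_q)-1$, and define
$$\overline s(v)=\min_q\{P_q(v)+12k^2|v-v_q|^2\},$$
$$\underline s(v)=\max\Big\{\mu,\ \max_q\{P_q(v)-12k^2|v-v_q|^2\}\Big\}.$$
Since $|\langle\nabla\Phi,u\rangle|\le2|u|$, we have $\overline s\ge\mu$. Together with (A.6), this gives $\underline s\le\overline s$.

By the smoothness of the squared $\ell_k$ norm, $\overline s$ is $M$-semiconcave and $\underline s$ is $M$-semiconvex for $M=12k^3$. Take $s$ from Lemma A.1. It is continuous, since adding a Euclidean quadratic makes it convex.

Every mollification $s_\delta$ of $s$ satisfies $|\nabla^2s_\delta[u,u]|\le2M|u|^2\le4M\|u\|_A^2$. Polarization gives $|\nabla^2s_\delta[u,u']|\le8M\|u\|_A\|u'\|_A$. Passing to the limit, $s$ is continuously differentiable and
$$\langle\nabla s(v+u)-\nabla s(v),u'\rangle\le96k^3\|u\|_A\|u'\|_A .$$

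Set $f=s\circ U$. By (A.1), $\|UD\|_A\le1$ for $D\in K_A$, so $A$ is $96k^3$-admissible.

We also have $|s(v)-P_q(v)|\le12k^2|v-v_q|^2$. Hence $f$ has exactly the values and gradients that the oracle reported, and the deterministic method makes the same queries on $f$. By (A.4), each query has $h_{\min}\ge1$. Since the first query is $0$ and $s\ge\mu$,
$$f(0)-\inf f\le Q/H+1\le2Q/H .$$

Finally, choose $\alpha=H\Delta/(2Q)$ and $\beta>0$ with $\alpha/\beta^2=L/(96k^3)$. A deterministic method run on $\alpha f(x/\beta)$ induces a deterministic method on $f$, to which we apply the construction. The rescaled function has the required constants, and its gradients are multiplied by $\alpha/\beta=\sqrt{HL\Delta/(192k^3Q)}$. ∎

## B Proof of Theorem 2

Let $J=\lceil\log_2(4H)\rceil$ and $\delta=1/(16J)$.

**Lemma B.1.** *Let $A$ be a random assignment, and give the layers nonnegative weights of total $\omega>0$. There is a set $S$ of options, at most one per layer, whose layers have weight at least $\omega/4$, such that $\Pr(i,j\in A)\ge\delta$ for all $i,j\in S$.*

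*Proof.* Write $p_i=\Pr(i\in A)$. Call a layer biased if one of its options has $p_i\ge\frac12+\delta$. Any two such options occur together with probability at least $2\delta$. So we are done if the biased layers have weight at least $\omega/4$.

Otherwise discard them, along with all layers of weight below $\omega/(4H)$. Weight at least $\omega/2$ remains. On the remaining options, use the pseudometric
$$d(i,j)=\Pr(\text{exactly one of }i,j\text{ is in }A).$$
It satisfies $d(i,\bar j)=1-d(i,j)$. A ball of radius at most $1/4$ therefore contains at most one option per layer.

Pick a remaining option and consider the closed balls around it of radii $0,4\delta,\dots,4\delta J=1/4$. Their weights lie in $[\omega/(4H),\omega]$. Hence some ball, other than the last, has at least half the weight of the next one. Add that inner ball to $S$, and remove every layer that meets the outer ball. Repeat until no layers remain. The resulting $S$ has weight at least $\omega/4$.

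If $i,j\in S$ came from the same ball, then $d(i,\bar j)\ge\frac12\ge4\delta$. If $j$ was added later than $i$, then $\bar j$ lay outside the outer ball associated with $i$, so again $d(i,\bar j)\ge4\delta$. In both cases,
$$2\Pr(i,j\in A)=p_i+p_j-1+d(i,\bar j)\ge-2\delta+4\delta.\qquad∎$$

**The method.** Keep a list of assignments, initially all $2^H$. Put $M=8HL/\delta$ and $t=\varepsilon/(4M)$. At the current point $x$, stop if $h_{\min}(\nabla f(x))<\varepsilon$.

Otherwise apply Lemma B.1 to the uniform distribution on the list, using the summands of $h_{\min}(\nabla f(x))$ as weights. Let $D_i$ be the LMO outputs for $i\in S$, and let $D=\sum_{i\in S}D_i$. Then $\langle\nabla f(x),D\rangle\le-\varepsilon/4$. Accept $x+tD$ if
$$f(x+tD)-f(x)-t\langle\nabla f(x),D\rangle\le Mt^2/2. \tag{B.1}$$
Each accepted step decreases $f$ by at least $\varepsilon^2/(32M)$. There are therefore $O(HT_*\log H)$ accepted steps.

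**Rejected steps.** If (B.1) fails, number the options of $S$ as $1,\dots,|S|$. Query the points $y_i=x+t\sum_{j\le i}D_j$, with $y_0=x$, and define
$$b_{ii}=f(y_i)-f(y_{i-1})-t\langle\nabla f(y_{i-1}),D_i\rangle,$$
$$b_{ij}=t\langle\nabla f(y_i)-\nabla f(y_{i-1}),D_j\rangle\qquad(j>i).$$
The sum $\sum_{i\le j}b_{ij}$ equals the left side of (B.1). Hence some row $i$ has $\beta:=\sum_{j\ge i}|b_{ij}|>4Lt^2/\delta$. For this row, put
$$X(A)=\mathbf 1\{i\in A\}\sum_{j\ge i,\ j\in A}|b_{ij}| .$$
By (1) and (2), every $L$-admissible assignment has $X(A)\le\frac32Lt^2$. Delete from the list all assignments that violate this bound.

For a uniform member of the list before deletion, $0\le X\le\beta$ and $\mathbb EX\ge\delta\beta$. Thus $X\ge\delta\beta/2>2Lt^2$ with probability at least $\delta/2$. Each rejection removes at least this fraction of the list, and the list never becomes empty. There are $O(H/\delta)$ rejections, each costing at most $H$ queries. ∎

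## C Proof of Theorem 3

We use the normalization $L=\varepsilon=1$ and $\Delta=T_*$. Fix a $1$-admissible set $A$ with indicator vector $a$, and put
$$Z_*=aa^\top+I/N\in\mathcal Z .$$
By (2), options in $A$ pass every test and stay alive.

Let $d_t=f(x_t)-f(x_{t+1})\ge0$, so that $\sum_td_t\le T_*$. Write $\mathbb E_t$ for expectation given the past. Skipped iterations contribute zero to all sums below. The constants in $O(\cdot)$ are absolute and do not depend on $C$.

For $Z\in\mathcal Z$ we have $\|Z^{-1}\|_{\mathrm{sp}}\le N$. Every fixed $L^q$ norm of $\|z\|_1$, $\|z\|_2^2$ and $\|g\|_2^2$ is $O(N)$.

### C.1 What the Audits Control

Define $Y(y,r)=G$ if some test of the audit at $(y,r)$ would fail. Otherwise define $Y(y,r)=\min\{G,|\varphi(y)|/\|y\|_1\}$. Let $Y_t$ be its value at the pair sampled in iteration $t$, whether or not the audit is run.

**Lemma C.1.** $\sum_{t<T}\mathbb EY_t^2\le4N^2T$.

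*Proof.* Let $-\Gamma\le0$ be the least value of $\varphi$ on $0$ and the points of the audit. Suppose all tests pass. Put $\psi_j=\varphi(y^{(j)})+\Gamma\ge0$ and $q_j=\partial_j\varphi(y^{(j-1)})$.

The second test gives $q_j^2\le2\psi_{j-1}$. The first test then gives $\sqrt{\psi_j}\le\sqrt{\psi_{j-1}}+|y_j|/\sqrt2$. Therefore $|q_j|\le\sqrt{2\Gamma}+\sum_{i<j}|y_i|$, and
$$|\varphi(y)|\le\sum_j\big(|q_j||y_j|+y_j^2/2\big)\le\sqrt{2\Gamma}\,\|y\|_1+\|y\|_1^2/2 .$$
In all cases, it follows that
$$Y_t^2\le G^2\,\mathbf 1\{\text{a test would fail}\}+4\Gamma+\|y\|_1^2/2 .$$

The audit runs independently with probability $1/N$. When it runs, $d_t\ge\Gamma$, and a failed test kills an alive option. At most $N$ options are ever killed. Summed over $t$, the three terms thus have expectations at most $N^2G^2$, $4NT_*$ and $N^2T$. The claim follows from $T\ge\max\{G^2,T_*\}$ and $N\ge2$. ∎

### C.2 Descent at the Current Covariance

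Fix an iteration. Let $p_r$ be the density of $\mathcal N(0,r^2Z)$, and define
$$\kappa_r(y)=\Big(\frac\lambda\eta+\frac{\langle\gamma,y\rangle}{\sigma r^2}\Big)p_r(y)=\frac\lambda\eta p_r(y)-\Big\langle\frac{Z\gamma}\sigma,\nabla p_r(y)\Big\rangle .$$
Differentiating twice shows that $\widehat B=\Lambda r^2\tilde\varphi(y)\nabla^2\kappa_r(y)/p_r(y)$. Hence
$$B:=\mathbb E_t\widehat B=\int_{r_0}^\eta r\int\tilde\varphi(y)\nabla^2\kappa_r(y)\,dy\,dr. \tag{C.1}$$

**Lemma C.2.** $\displaystyle\sigma-\langle B,Z\rangle\le\frac{2\lambda}\eta\,\mathbb E_td_t+O(\lambda\eta+m^{-3})$.

*Proof.* The density $p_r$ solves $\partial_rp_r=r\langle Z,\nabla^2p_r\rangle$, and so $\kappa_r$ solves the same equation. Define
$$u(r)=\int\tilde\varphi\,\kappa_r=\mathbb E_g\Big[\Big(\frac\lambda\eta+\frac\xi r\Big)\tilde\varphi(rz)\Big].$$
Since $\tilde\varphi$ grows at most linearly, we may differentiate under the integral. Then (C.1) gives $u(\eta)-u(r_0)=\langle B,Z\rangle$.

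Assumption 2 gives $|\varphi(y)+\langle\gamma,y\rangle|\le R\|y\|_2^2/2$. The same bound holds for $\tilde\varphi$, because $-\langle\gamma,y\rangle$ lies in the clipping interval. Since $\langle\gamma,z\rangle=\sigma\xi$ and $\xi$ is standard normal,
$$|u(r_0)+\sigma|\le\tfrac12Rr_0\,\mathbb E_g\big[(\lambda+|\xi|)\|z\|_2^2\big]=O(\lambda\eta).$$

On the event $|\xi|\le\lambda$, the weight $\lambda+\xi$ lies in $[0,2\lambda]$. Step 4 ensures $\tilde\varphi(\eta z)\ge-d_t$. The complementary event has probability at most $2e^{-\lambda^2/2}$. By clipping and Cauchy–Schwarz, its contribution to $u(\eta)$ is $O(GNe^{-\lambda^2/4})=O(m^{-3})$ in absolute value. Thus
$$u(\eta)\ge-\frac{2\lambda}\eta\,\mathbb E_td_t-O(m^{-3}).$$
Substitute both estimates into $\sigma-\langle B,Z\rangle=\sigma+u(r_0)-u(\eta)$. ∎

### C.3 Curvature at the Admissible Set

**Lemma C.3.** $|\langle B,Z_*\rangle|\le O(\lambda\eta)+O(\lambda\Lambda N^5\zeta^2)\,(1+\mathbb E_tY_t^2)$.

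*Proof.* It suffices to prove this bound for $|v^\top Bv|$ with $v\in\{a,e_1,\dots,e_N\}$. Put $b=Z^{-1/2}v$. Then $\|b\|_2\le N$, so $\|\zeta b\|_2\le1$.

Fix $r$, let $p$ be the standard Gaussian density, and write
$$\chi(g)=\frac{\tilde\varphi(rZ^{1/2}g)}r,\qquad w(g)=\Big(\frac{\lambda r}\eta+\langle\nu,g\rangle\Big)p(g),\qquad V_r=\mathbb E_gY(rz,r)^2 .$$
Changing variables in (C.1) gives
$$v^\top Bv=\int_{r_0}^\eta I_r\,\frac{dr}r,\qquad I_r=\int\chi\,\partial_b^2w\,dg. \tag{C.2}$$
Also $|\chi(g)|\le Y(rz,r)\|z\|_1\le G\|z\|_1$.

*Replacing the derivative by a difference.* Let $\mathsf Dw(g)=w(g+\zeta b)+w(g-\zeta b)-2w(g)$. Taylor's formula gives
$$\zeta^{-2}\mathsf Dw(g)-\partial_b^2w(g)=\frac{\zeta^2}6\int_{-1}^1(1-|s|)^3\,\partial_b^4w(g+s\zeta b)\,ds .$$
The ratio $\partial_b^4w/p$ is a polynomial of degree at most five in $\langle\nu,g\rangle$ and $\langle b,g\rangle/\|b\|_2$, with coefficients $O(\lambda N^4)$. The likelihood ratio $p(g+s\zeta b)/p(g)$ has bounded moments of every fixed order. Cauchy–Schwarz and a change of variables therefore give
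$$\Big|I_r-\zeta^{-2}\int(\mathsf D\chi)\,w\,dg\Big|=O\big(\lambda N^5\zeta^2V_r^{1/2}\big). \tag{C.3}$$

*Bounding the difference.* Let $E_0=\{g:Y(rz,r)=G\}$ and $E=E_0\cup(E_0+\zeta b)\cup(E_0-\zeta b)$. Outside $E$, none of the three values in $\mathsf D\chi$ is clipped, and the audit at $(rz,r)$ would pass. It follows that
$$|\mathsf D\chi|\le(\zeta r)^2/r=\zeta^2r\qquad\text{outside }E.$$
For $v=a$ this follows from (2). For $v=e_j$ it follows from the tests $(y,j,\pm\zeta r)$.

On $E$, we use $|\mathsf D\chi|\le4G(\|z\|_1+1)$. Markov's inequality gives $\Pr(E_0)\le V_r/G^2\le1$. Hölder's inequality for the shifted densities gives $\Pr(E)=O((V_r/G^2)^{9/10})$. A second application of Hölder's inequality gives
$$\int_E|\mathsf D\chi|\,|w|\,dg\le O(G\lambda N)\Pr(E)^{5/6}=O\big(\lambda NG^{-1/2}V_r^{3/4}\big).$$

Since $G^{-1/2}=\zeta^4$ and $\int|w|\le\lambda+1$, combining these bounds with (C.3) yields
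$$|I_r|\le(\lambda+1)r+O(\lambda N^5\zeta^2)(1+V_r).$$
Integrate in (C.2), using $\int_{r_0}^\eta V_r\,dr/r=\Lambda\,\mathbb E_tY_t^2$. ∎

### C.4 Summing Over Iterations

We have $\|\gamma\gamma^\top/(2\sigma)\|_F\le N$. The formula for $\widehat B$ gives $\mathbb E_t\|\widehat B\|_F^2=O((\Lambda G\lambda N^3)^2)=O(m^{72})$. Projection onto $\mathcal Z$ does not increase the distance to $Z_*$, and $\|Z_*-Z_0\|_F\le N$. Expanding $\|Z_{t+1}-Z_*\|_F^2$ and telescoping gives
$$\mathbb E\sum_{t<T}\langle W_t,Z_*-Z_t\rangle\le\frac{N^2}{2\theta}+\frac\theta2\sum_{t<T}\mathbb E\|W_t\|_F^2=O(m^{37}\sqrt T). \tag{C.4}$$

In each iteration, concavity of the square root gives
$$\begin{aligned}\langle\gamma,a\rangle\le\sqrt{\gamma^\top Z_*\gamma}&\le\sigma+\Big\langle\frac{\gamma\gamma^\top}{2\sigma},Z_*-Z\Big\rangle\\&=\big(\sigma-\langle B,Z\rangle\big)+\langle B,Z_*\rangle+\langle\mathbb E_tW_t,Z_*-Z\rangle .\end{aligned}$$
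Average over $t$, and apply Lemmas C.1–C.3 and (C.4):
$$\frac1T\sum_{t<T}\mathbb E\langle\gamma_t,a\rangle\le\frac{2\lambda T_*}{\eta T}+O\Big(\lambda\eta+m^{-3}+\lambda\Lambda N^7\zeta^2+\frac{m^{37}}{\sqrt T}\Big)=O\Big(\frac1C+\frac{\sqrt{\ln m}}m\Big).$$
Since $m\ge C$, the right side is at most $1/10$ for a large absolute constant $C$.

All options of $A$ stay alive, so $\langle\gamma_t,a\rangle\ge\min\{1,h_A(\nabla f(x_t))\}$. The output therefore has $h_A(\nabla f)\ge1$ with probability at most $1/10$. The expected number of queries is at most $6T+1$, which gives the stated bound. ∎
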